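# Large-Scale Regularized Least Squares Solutions without Moment Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Panahi and Hassibi showed that the optimal cost and the empirical distribution of regularized least squares solutions have the same limits for Gaussian sensing matrices as for i.i.d. matrices obeying moment conditions up to order six. This paper determines the limits when the entries need have no moments. For strongly convex regularization, the only requirement on the i.i.d. matrix is that a column sum converges in distribution. This includes infinite-variance matrices and sparse matrices of bounded average degree. The limits depend on the matrix only through the limiting law of the column sum, and they are given by the unique solution of an explicit system. Distinct symmetric laws give distinct universality classes. For the LASSO, no sparsity condition is needed. We require a symmetry or finite-variance condition and, for the empirical distribution, exclude one degenerate case. Neither restriction can simply be dropped.

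## 1 Introduction

A standard way to estimate a structured vector from linear measurements is to solve

$$\min_{\mathbf x\in\mathbb R^n}\ \frac12\|\mathbf y-\mathbf A\mathbf x\|_2^2+\sum_{j=1}^n f(x_j),\qquad \mathbf y=\mathbf A\mathbf x_0+\boldsymbol\nu . \tag{1}$$

Here $\mathbf A$ is an $m\times n$ sensing matrix, $\boldsymbol\nu$ is Gaussian noise and $f$ is convex. The choice $f(x)=\lambda|x|$ gives the LASSO. We study the optimal cost and the error $\mathbf w=\hat{\mathbf x}-\mathbf x_0$ when $\mathbf A$ has i.i.d. entries and $m/n\to\gamma\in(0,\infty)$.

Theorem 1 of Panahi and Hassibi [1] expresses the limits through a two-dimensional *essential optimization*. It assumes that $\sqrt m A_{ij}$ has a fixed law with unit variance, a finite sixth moment, and zero first, third and fifth moments. The function $f$ must be strongly convex, or else equal to $\lambda|x|$ with sub-Gaussian entries and a sufficiently sparse solution. Our aim is to describe the i.i.d. matrices outside this class, including those for which the Gaussian answer is wrong.

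### 1.1 Previous Work

Gaussian matrices were analyzed in [2, 3], and other early universality results appear in [4, 5]. Han and Shen [6] removed the sparsity restriction for the LASSO. Their comparison theorem for the square loss assumes bounded sixth moments. Dependent or nearly deterministic designs are treated in [7, 8, 9], under tail, spectral or Poincaré conditions. In these works the effective noise in the estimate is Gaussian.

For heavy-tailed and sparse matrices, the limiting spectrum is well understood [10, 11, 12, 13], and this gives access to quadratic $f$. Our hypothesis on column sums is the one used by Jung [13] for the spectrum.

The closest work is by Takanami, Takahashi and Kabashima [14]. They treat symmetric $\alpha$-stable entries and strongly convex penalties by the non-rigorous replica method. They predict that each coordinate solves a random scalar problem, and that the limiting error depends only on the tail index and tail constant of the entries. Theorem 1 below proves these two assertions for the square loss with Gaussian noise. Their order parameter is the law of a random function. We find that its one-point marginals already satisfy a closed system. To our knowledge, no rigorous limit was available for general non-quadratic $f$ with stable entries.

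## 2 Main Results

Throughout, $\mathbf A,\mathbf x_0,\boldsymbol\nu$ are independent and $\boldsymbol\nu\sim\mathcal N(0,\sigma^2\mathbf I)$ with $\sigma>0$. The entries of $\mathbf x_0$ are i.i.d. copies of $X\sim\xi$. The convex function $f:\mathbb R\to\mathbb R$ satisfies $\mathbb E|f(X)|+\mathbb E f_+'(X)^2<\infty$, where $f'_+$ is the right derivative. The derivative condition is also imposed in the supplement of [1].

The entries of $\mathbf A$ are i.i.d., with a law that may depend on $n$, and

$$A_{11}+\dots+A_{m1}\ \text{ converges in distribution to a law } L. \tag{2}$$

Then $L$ is infinitely divisible. Let $(b,s^2,\Pi)$ be its Lévy triple, and put

$$\mathcal Lg=bg'(0)+\frac{s^2}{2}g''(0)+\int\big[g(a)-g(0)-ag'(0)\mathbf 1_{|a|\le1}\big]\Pi(da).$$

Here $g''(0)$ means twice the second Taylor coefficient, and is not needed if $s=0$.

A *response family* is a family of laws of square-integrable variables $R(\theta)$, $\theta\in\mathbb R$, whose quantile functions satisfy

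$$0\le q(\theta+h,t)-q(\theta,t)\le Ch\qquad(h\ge0,\ 0<t<1)$$

for some $C$. If $s>0$, we also require $\mathbb ER(\theta)$ to be differentiable at $0$.

For $\epsilon\ge0$, the *essential system* asks for two response families $W(\theta)$ and $U(\theta)$ such that, for all real $k,x,\theta$,

$$\begin{aligned}
\mathbb Ee^{ikH(x)}&=\exp\mathcal L\big[a\mapsto\mathbb Ee^{-ikaU(-ax)}\big],\\
\mathbb Ee^{ikG(x)}&=\exp\big(\gamma^{-1}\mathcal L\big[a\mapsto\mathbb Ee^{ikaW(ax)}\big]\big),\\
\Pr(W(\theta)\le x)&=\Pr\big(f_+'(X+x)+\epsilon x+H(x)\ge\theta\big),\\
\Pr(U(\theta)\le x)&=\Pr\big(x+G(x)\ge\theta+\sigma Z\big).
\end{aligned}\tag{3}$$

The first two lines define the laws of $H(x)$ and $G(x)$. In the last two, $Z$ is standard normal and the variables on the right are independent. Given a solution, set $U=U(0)$. Define the pair $(X,W)$ by reading the third line at $\theta=0$ conditionally on $X$. Finally, let

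$$C_\epsilon=\frac\gamma2\mathbb EU^2+\mathbb Ef(X+W)+\frac\epsilon2\mathbb EW^2 .$$

**Theorem 1.** *Assume (2). The following limits in $n$ hold in probability, and measures converge weakly.*

1. *Add $\frac\epsilon2\|\mathbf x-\mathbf x_0\|_2^2$ to (1). Suppose that $f$ is strongly convex and $\epsilon\ge0$, or that $\epsilon>0$. Then (3) has exactly one solution, and:*
   - *the optimal cost divided by $n$ converges to $C_\epsilon$;*
   - *the empirical law of $(x_{0j},w_j)$ converges to the law of $(X,W)$, and $\|\mathbf w\|_2^2/n\to\mathbb EW^2$;*
   - *the empirical law of the residual $\mathbf y-\mathbf A\hat{\mathbf x}$ converges, together with its second moment, to the law of $U$.*

2. *Let $f(x)=\lambda|x|$ with any $\lambda>0$, and assume one of the following:*
   - *(a) the entries of $\mathbf A$ are symmetric;*
   - *(b) $\xi$ is symmetric;*
   - *(c) $\sqrt mA_{11}$ has a fixed law with mean $0$ and variance $1$.*

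   *Then the optimal cost in (1) divided by $n$ converges to $\lim_{\epsilon\downarrow0}C_\epsilon$.*

   *Suppose also that $s>0$, or $\Pi$ is infinite, or $\Pi$ has no atoms. Then the law of $(X,W)$ has a limit as $\epsilon\downarrow0$. The empirical law of $(x_{0j},w_j)$ converges to this limit for every choice of minimizer in (1).*

The next result shows that the dependence on $L$ is real.

**Theorem 2.** *The laws of $W$ for $f(x)=\lambda x^2/2$, $\xi=\delta_0$, $\epsilon=0$ and all $\lambda>0$ determine $s^2$ and the image of $\Pi$ under $a\mapsto|a|$. Hence two symmetric ensembles satisfying (2) have the same limits in part 1, for all $f$ and $\xi$, if and only if they have the same $L$. Gaussian universality fails whenever $\Pi\ne0$.*

Complete proofs are in the supplement.

## 3 Remarks and Examples

### 3.1 Evaluation in the Gaussian Class

Take $L=\mathcal N(0,1)$, $f$ strongly convex and $\epsilon=0$. Put $\beta^2=\mathbb EU^2$ and $p^2=\sigma^2+\mathbb EW^2/\gamma$, and let $\Gamma$ be standard normal. Then (3) gives $U(\theta)\sim\beta\Gamma+\beta\theta/p$ and

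$$W=\arg\min_w\Big\{\frac{\beta w^2}{2p}-\beta\Gamma w+f(X+w)\Big\},\qquad p=\beta+\frac{\mathbb E[\Gamma W]}{\gamma}.$$

The two equations for $p$ say that $(p,\beta)$ is a stationary point of

$$\frac{\gamma\beta}{2}\Big(p+\frac{\sigma^2}{p}\Big)-\frac{\gamma\beta^2}{2}+\mathbb E\min_w\Big\{\frac{\beta w^2}{2p}-\beta\Gamma w+f(X+w)\Big\}.$$

This is the objective of the essential optimization in [1]. It is convex in $p$ and concave in $\beta$, so $(p,\beta)$ is a saddle point, and substitution shows that its value is $C_0$. For the LASSO, part 2 gives the same limits as for Gaussian matrices.

Thus both cases of the theorem in [1] hold with only zero mean and unit variance, and without a sparsity condition. This covers the Student matrices with three degrees of freedom for which [1] had only numerical evidence.

### 3.2 Heavy-tailed and Sparse Matrices

Let $A_{ij}=m^{-1/\alpha}A'_{ij}$, where $A'_{ij}$ is symmetric, $\Pr(|A'_{ij}|>t)\sim t^{-\alpha}$ and $0<\alpha<2$. All of Theorem 1 applies, with

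$$\mathcal Lg=\frac\alpha2\int_0^\infty\frac{g(a)+g(-a)-2g(0)}{a^{1+\alpha}}\,da .$$

If instead each entry is zero with probability $1-d/m$ and otherwise has a fixed law $\mu$, then $\mathcal Lg=d\int(g-g(0))\,d\mu$.

### 3.3 The Conditions for the LASSO

*Without (a), (b) or (c), the law $L$ need not determine the cost.* Let $m=n$, $\xi=\delta_1$ and $\lambda=2$. For $A_{ij}=1/n$, the solution is zero with high probability and the limiting cost is $(1+\sigma^2)/2$.

Now take $A_{ij}=1/n+d^{-3/4}(B_{ij}-d/n)$, with $B_{ij}$ Bernoulli$(d/n)$ and $d=\frac12\log n$. Again $L=\delta_1$, and $\|\mathbf A\mathbf 1-\mathbf 1\|_2^2=o_P(n)$. With high probability some column equals $(1-d^{1/4})\mathbf 1/n$. This column reproduces $\mathbf 1$ with a coefficient of size $o(n)$, so the normalized cost is at most $\sigma^2/2+o_P(1)$.

*The last condition of part 2 cannot be omitted either.* Let the entries be $\pm1$ with probability $1/(2m)$ each, and zero otherwise. A positive fraction of the columns lie in components consisting of two columns and one row with $|y_i|>\lambda+1$. In each such component, the solution may use one column or be split equally between both. These choices give empirical laws that stay apart.

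## 4 Technical Discussion

### 4.1 An Overview of the Approach

Lindeberg's method requires a solved reference ensemble, which is not available here. We use three other steps.

**Deriving the system.** As in the cavity and leave-one-out methods [15], we remove a row or a column. Restoring a column shifts the Gaussian noise by a vector of tight norm. The Gaussian change of measure turns this shift into a product over the entries, which produces $\mathcal L$. A small Gaussian perturbation of $f$ allows the same treatment of rows.

**Uniqueness.** We realize two solutions on one random tree, in the spirit of [16], and use mass transport [17] and monotonicity, in the spirit of [18]. Large entries form finite clusters, a device related to the self-adjointness argument in [12]. The remaining entries contribute with a definite sign, by a rearrangement inequality.

**The LASSO.** As in [1], we add a small quadratic term and then remove it. In cases (a) and (b), restricted isometry is replaced by an argument that works for every fixed matrix.

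## 5 Conclusion

For strongly convex regularization, the limiting law of a column sum determines the asymptotic behavior of (1). The essential optimization of [1] is the Gaussian member of a family of systems indexed by the infinitely divisible laws.

### 5.1 Future Research

The proof uses Gaussian noise and gives no rates. For the LASSO, it gives weak convergence but does not control the quadratic risk. It also leaves open the case of asymmetric stable entries combined with an asymmetric signal.

## References

[1] A. Panahi, B. Hassibi. A universal analysis of large-scale regularized least squares solutions. NeurIPS, 2017.

[2] M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. IEEE Trans. Inf. Theory, 2012.

[3] C. Thrampoulidis, E. Abbasi, B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. IEEE Trans. Inf. Theory, 2018.

[4] S. Korada, A. Montanari. Applications of the Lindeberg principle in communications and statistical learning. IEEE Trans. Inf. Theory, 2011.

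[5] A. Montanari, P.-M. Nguyen. Universality of the elastic net error. ISIT, 2017.

[6] Q. Han, Y. Shen. Universality of regularized regression estimators in high dimensions. Ann. Statist., 2023.

[7] A. Montanari, B. Saeed. Universality of empirical risk minimization. COLT, 2022.

[8] R. Dudeja, S. Sen, Y. M. Lu. Spectral universality of regularized linear regression with nearly deterministic sensing matrices. arXiv:2208.02753.

[9] T. Zhang, C. Louart, M. Tiomoko, Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.

[10] G. Ben Arous, A. Guionnet. The spectrum of heavy tailed random matrices. Comm. Math. Phys., 2008.

[11] S. Belinschi, A. Dembo, A. Guionnet. Spectral measure of heavy tailed band and covariance random matrices. Comm. Math. Phys., 2009.

[12] C. Bordenave, P. Caputo, D. Chafaï. Spectrum of large random reversible Markov chains: heavy-tailed weights on the complete graph. Ann. Probab., 2011.

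[13] P. Jung. Lévy–Khintchine random matrices and the Poisson weighted infinite skeleton tree. Trans. Amer. Math. Soc., 2018.

[14] K. Takanami, T. Takahashi, Y. Kabashima. Asymptotic analysis of empirical risk minimization on entry-wise i.i.d. heavy-tailed data. arXiv:2610.07637.

[15] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. Probab. Theory Related Fields, 2018.

[16] D. Aldous, A. Bandyopadhyay. A survey of max-type recursive distributional equations. Ann. Appl. Probab., 2005.

[17] D. Aldous, R. Lyons. Processes on unimodular random networks. Electron. J. Probab., 2007.

[18] J.-M. Lasry, P.-L. Lions. Mean field games. Japan. J. Math., 2007.

[19] O. Kallenberg. *Foundations of Modern Probability*, 2nd ed. Springer, 2002.

[20] J. Tropp. Convex recovery of a structured signal from independent random linear measurements. In *Sampling Theory, a Renaissance*, 2015.

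[21] K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge, 1999.

---

# Supplement

## 1 Main Results in Detail

We treat columns and rows alike and call them *sites*, of types $\mathrm c$ and $\mathrm r$. The type opposite to $\tau$ is $\bar\tau$. Norms without a subscript are Euclidean.

Give each site an independent standard normal $Z_v$, with $\nu_i=\sigma Z_i$. For $\rho\ge0$, subtract $\rho\sum_jZ_jw_j$ from the objective in part 1 of Theorem 1, and put $\sigma_{\mathrm c}=\rho$, $\sigma_{\mathrm r}=\sigma$.

For a column, let $X_v=x_{0v}$ and $T_v(x)=\partial f(X_v+x)+\epsilon x$. For a row, let $X_v=0$ and $T_v(x)=\{x\}$. Write $T_v^+=\max T_v$. All these maps are strongly monotone with a common constant $c_0>0$.

Let $\mathbf J$ be the skew-symmetric matrix with $J_{ij}=A_{ij}=-J_{ji}$ for a row $i$ and a column $j$, and with zeros between sites of equal type. The optimality conditions for $\mathbf z=(\mathbf w,\boldsymbol\nu-\mathbf A\mathbf w)$ are

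$$\zeta_v+(\mathbf J\mathbf z)_v=\eta_v,\qquad\zeta_v\in T_v(z_v), \tag{4}$$

with *sources* $\eta_v=\sigma_vZ_v$. By Minty's theorem, (4) has a unique solution for every skew-symmetric $\mathbf J$ and every $\boldsymbol\eta$. The solution is monotone and $1/c_0$-Lipschitz in $\boldsymbol\eta$, and

$$c_0\|\mathbf z\|\le\|\boldsymbol\eta-T^+(0)\|. \tag{5}$$

Define $(b_{\mathrm c},s_{\mathrm c}^2,\Pi_{\mathrm c})=(-b,s^2,\Pi(-\cdot))$ and $(b_{\mathrm r},s_{\mathrm r}^2,\Pi_{\mathrm r})=(b,s^2,\Pi)/\gamma$, with operators $\mathcal L_\tau$. For arbitrary square-integrable sources $\eta_\tau$, consider the following system for response families $R_{\mathrm c},R_{\mathrm r}$:

$$\begin{aligned}\mathbb Ee^{ikS_\tau(x)}&=\exp\mathcal L_\tau\big[a\mapsto\mathbb Ee^{ikaR_{\bar\tau}(ax)}\big],\\ \Pr(R_\tau(\theta)\le x)&=\Pr\big(T_\tau^+(x)+S_\tau(x)\ge\eta_\tau+\theta\big).\end{aligned} \tag{6}$$

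Here $X$, $\eta_\tau$ and $S_\tau(x)$ are independent.

**Theorem 3.** *For every $\rho\ge0$, system (6) with $\eta_\tau=\sigma_\tau Z$ has exactly one solution. For each type, the empirical law of $(z_v,X_v,Z_v)$ converges in probability to the law of $(z_\tau,X,Z)$ specified by*

$$\Pr(z_\tau\le x\mid X,Z)=\Pr\big(T_\tau^+(x)+S_\tau(x)\ge\sigma_\tau Z\mid X,Z\big).$$

*The average of $z_v^2$ converges to $\mathbb Ez_\tau^2$. The optimal cost divided by $n$ converges to*

$$\tfrac\gamma2\mathbb Ez_{\mathrm r}^2+\mathbb E\big[f(X+z_{\mathrm c})+\tfrac\epsilon2z_{\mathrm c}^2-\rho Zz_{\mathrm c}\big].$$

The case $\rho=0$ is part 1 of Theorem 1.

## 2 Definitions and Standard Facts

Put $\pi_{\mathrm c}=1/(1+\gamma)$ and $\pi_{\mathrm r}=\gamma/(1+\gamma)$. We write $\bar{\mathbb E}$ when the type is also averaged with these weights. Note that

$$\pi_\tau b_\tau=-\pi_{\bar\tau}b_{\bar\tau},\qquad\pi_\tau s_\tau^2=\pi_{\bar\tau}s_{\bar\tau}^2,\qquad\pi_\tau\Pi_\tau=\pi_{\bar\tau}\Pi_{\bar\tau}(-\cdot). \tag{7}$$

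For a response family $R_\tau$ with quantile function $q_\tau$, set

$$M_\tau=\mathbb ER_\tau(0),\qquad\beta_\tau^2=\mathbb ER_\tau(0)^2,\qquad\kappa_\tau=\partial_\theta\mathbb ER_\tau(\theta)|_{\theta=0}\ge0 .$$

If $s=0$, put $\kappa_\tau=0$ instead. The function $g(a)=\mathbb Ee^{ikaR_\tau(ax)}$ equals $1+ikM_\tau a+O(a^2)$. When $s>0$, it has $g''(0)=-k^2\beta_\tau^2+2ik\kappa_\tau x$.

Fix a site $o$ of type $\tau$. Let $\mathbf a=(J_{ov})_v$, where $v$ ranges over the $N$ sites of type $\bar\tau$. For $K>1$ with $\Pi\{\pm K\}=0$, put $a_v^K=a_v\mathbf 1_{|a_v|\le K}$. Let $\mathcal L^K_\tau$ be $\mathcal L_\tau$ with its integral restricted to $|a|\le K$. The convergence criterion for i.i.d. arrays [19, Corollary 15.16] gives

$$N\Pr(|a_v|>K)\to\Pi_\tau(|a|>K),\qquad N\big(\mathbb Eg(a_v^K)-g(0)\big)\to\mathcal L^K_\tau g, \tag{8}$$

the latter uniformly on bounded subsets of $C^3[-K,K]$. In particular, $\mathbb Ea_v^K$ and $\mathbb E(a_v^K)^2$ are $O(1/N)$. Hence $\|\mathbf a\|$ is tight, and for every fixed vector $\mathbf v$,

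$$\Pr(|\mathbf a^T\mathbf v|>t)\le N\Pr(|a_v|>K)+\frac{C_K\|\mathbf v\|^2}{Nt^2}. \tag{9}$$

We abbreviate "uniformly integrable" to UI. Nonnegative variables that converge in law, and whose means converge to the finite mean of the limit, are UI. Also, $X$ always has a fixed law. By Lusin's theorem, convergence in law of a tuple containing $X$ therefore persists when $T^+(0)$ is appended.

## 3 Proofs

### 3.1 A Single Site

**Lemma 1.** *Let $S$ be continuous and nondecreasing. The equation $\zeta+S(z)=\eta$, $\zeta\in T(z)$, has a unique solution $(z,\zeta)$. It is continuous in $(S,X,\eta)$, with the locally uniform topology on $S$. The coordinate $z$ is nondecreasing and $1/c_0$-Lipschitz in $\eta$, and*

$$z\le x\iff T^+(x)+S(x)\ge\eta .$$

*If $S$ is random and independent of $(X,\eta)$, then the law of $(z,\zeta,X,\eta)$ depends on $S$ only through the laws of the individual variables $S(x)$.*

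*Proof.* The map $T+S$ is maximal and strongly monotone. This gives existence, uniqueness and the Lipschitz bound. Continuity follows from uniqueness, the closed graph of $\partial f$, and the bound $c_0|z|\le|\eta-S(0)-T^+(0)|$.

The graph of $T$ is totally ordered, and $y+S(x)$ increases strictly along it. So for $(x,y)$ on the graph, $(z,\zeta)\le(x,y)$ if and only if $y+S(x)\ge\eta$. Given $(X,\eta)$, the probabilities of these events determine the law of $(z,\zeta)$. ∎

### 3.2 Uniqueness and an Energy Identity

Choose $K>1$ with $\Pi_\tau(|a|>K)<1$ for both types. Build a tree whose root has type $\tau$ with probability $\pi_\tau$. A vertex $v$ of type $\tau$ has one child $v'$ of type $\bar\tau$ for each point $a$ of a Poisson process with intensity $\mathbf 1_{|a|>K}\Pi_\tau$. Set $J_{vv'}=a=-J_{v'v}$.

The tree is almost surely finite. By (7), it is the limit of the component of a uniformly chosen vertex in a bipartite Erdős–Rényi graph with i.i.d. weights. Hence, given the unrooted tree, the root is uniform. This remains true after independent marks are attached to the vertices.

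Let $(R_\tau)$ solve (6). Give each vertex $v$ of type $\tau$ the following independent marks: $X_v$, a source $\eta_v$, a standard normal $\Gamma_v$, and a Poisson process $\mathcal N_v$ of points $(a,t)$ with intensity $\mathbf 1_{|a|\le K}\Pi_\tau(da)\,dt$ on $\mathbb R\times(0,1)$. With $b_\tau^\delta=b_\tau-\int_{\delta<|a|\le1}a\,\Pi_\tau(da)$, define

$$S_v^\delta(x)=b_\tau^\delta M_{\bar\tau}+s_\tau\beta_{\bar\tau}\Gamma_v+s_\tau^2\kappa_{\bar\tau}x+\sum_{(a,t)\in\mathcal N_v,\ |a|>\delta}a\,q_{\bar\tau}(ax,t). \tag{10}$$

As $\delta\downarrow0$, $S_v^\delta(0)$ converges in $L^2$, because its Poisson part is a compensated integral. The increments $a[q_{\bar\tau}(ax,t)-q_{\bar\tau}(0,t)]$ are nondecreasing and $Ca^2$-Lipschitz in $x$. So $S_v^\delta$ converges to a continuous nondecreasing function $S_v$.

Solve (4) on the tree with $T_v+S_v$ in place of $T_v$. We keep the symbol $\zeta_v$ for the selected element of $T_v(z_v)$. Quantities without a vertex index refer to the root. Let $\mathsf R_\tau(\theta)$ be the value at a root of type $\tau$ when $\theta$ is added to its source.

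**Lemma 2.** *$\mathsf R_\tau(\theta)$ has the law of $R_\tau(\theta)$. The root satisfies the equation of Lemma 1 with a function whose one-point laws are those of $S_\tau$.*

*Proof.* If a vertex has value $x$, a child joined to it by weight $a$ receives the extra source $ax$. Eliminating the subtrees, the vertex solves the equation of Lemma 1 with the function

$$S_v(x)+\sum_{\text{children }v'}a\,\mathsf R_{v'}(ax).$$

Cut the tree at depth $d$, and assign to the vertices there the responses $q_\tau(\cdot,t)$, with independent uniform $t$. If the children's responses have the correct one-point laws, the Poisson exponential formula shows that the displayed variable has the law of $S_\tau(x)$. By Lemma 1 and (6), the parent's response then has the correct one-point laws. Induction reaches the root. Finally, the probability that the cut changes anything tends to zero as $d\to\infty$. ∎

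**Lemma 3.** *Realize two solutions of (6) on the same tree, with the same $X_v,\Gamma_v,\mathcal N_v$ and any coupling of their sources $\eta,\tilde\eta$. Then*

$$c_0\bar{\mathbb E}(z-\tilde z)^2\le\bar{\mathbb E}(z-\tilde z)(\eta-\tilde\eta). \tag{11}$$

*Moreover, each solution satisfies*

$$\bar{\mathbb E}D=\bar{\mathbb E}\,z(\eta-T^+(0)),\qquad\text{where } D=z(\zeta-T^+(0))\ge c_0z^2. \tag{12}$$

*Proof.* **Step 1: Mass transport.** Add a point $(a,t)$ to the Poisson process at the root. The new root value $x$ satisfies

$$x=\mathsf R_\tau(-ay),\qquad y=q_{\bar\tau}(ax,t). \tag{13}$$

Thus $x$ is the fixed point of a nonincreasing map, and $|x|\le|z|+|a\,q_{\bar\tau}(0,t)|/c_0$. Mecke's formula gives, for $\delta\le K$,

$$\mathbb E\Big[(z^2+\tilde z^2)\sum_{(a,t)\in\mathcal N,\ |a|\le\delta}a^2\Big]\le C\int_{|a|\le\delta}a^2\,\Pi_\tau(da).$$

Therefore $F=\bar{\mathbb E}(z-\tilde z)(S(z)-\tilde S(\tilde z))$ is absolutely convergent. It is also the limit of the same expression $F^\delta$ formed with $S^\delta$ and $\tilde S^\delta$.

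Subtract the two tree equations, multiply by $z_v-\tilde z_v$, and average over the vertices. The term in $\mathbf J$ vanishes by skew-symmetry. Since the root is uniform,

$$\bar{\mathbb E}(z-\tilde z)(\zeta-\tilde\zeta)+F=\bar{\mathbb E}(z-\tilde z)(\eta-\tilde\eta).$$

The first integrand is at least $c_0(z-\tilde z)^2$. So (11) follows if $F^\delta\ge0$. We treat the terms of (10) separately.

**Step 2: The drift.** It contributes $\sum_\tau\pi_\tau b^\delta_\tau(M_\tau-\tilde M_\tau)(M_{\bar\tau}-\tilde M_{\bar\tau})$, which is zero by (7).

**Step 3: The Gaussian terms.** The variable $\Gamma$ acts as a source, so Gaussian integration by parts gives $\mathbb E[\Gamma z]=-s_\tau\beta_{\bar\tau}\kappa_\tau$. Also $\mathbb E[z\tilde z]\le\beta_\tau\tilde\beta_\tau$. The contribution of type $\tau$ is thus at least

$$\pi_\tau s_\tau^2\Big[(\beta_\tau-\tilde\beta_\tau)(\kappa_{\bar\tau}\beta_\tau-\tilde\kappa_{\bar\tau}\tilde\beta_\tau)-(\beta_{\bar\tau}-\tilde\beta_{\bar\tau})(\kappa_\tau\beta_{\bar\tau}-\tilde\kappa_\tau\tilde\beta_{\bar\tau})\Big].$$

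By (7), these two bounds add up to zero.

**Step 4: The jumps.** Fix $a>0$. Let $\mathbf R=(R,\tilde R)$ and $\mathbf Q=(Q,\tilde Q)$ be independent pairs of random nondecreasing Lipschitz functions. Solve

$$x=R(-ay),\qquad y=Q(ax),$$

and likewise with tildes. Put $I_a(\mathbf R,\mathbf Q)=\mathbb E(x-\tilde x)(y-\tilde y)$. We use the pairs

$$\mathbf R_\tau=(\mathsf R_\tau,\tilde{\mathsf R}_\tau),\qquad \mathbf q_\tau=(q_\tau(\cdot,t),\tilde q_\tau(\cdot,t)),$$

the latter with a single uniform $t$. All variables involved are square integrable.

Apply Mecke's formula and (13). Using (7), pair type $\tau$ and weight $a$ with type $\bar\tau$ and weight $-a$. The jumps then contribute

$$\sum_\tau\pi_\tau\int_{\delta<a\le K}a\,\big[I_a(\mathbf R_\tau,\mathbf q_{\bar\tau})-I_a(\mathbf q_\tau,\mathbf R_{\bar\tau})\big]\Pi_\tau(da).$$

It remains to show that

$$I_a(\mathbf R_\tau,\mathbf q_{\bar\tau})\ge I_a(\mathbf q_\tau,\mathbf q_{\bar\tau})\ge I_a(\mathbf q_\tau,\mathbf R_{\bar\tau}). \tag{14}$$

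For the first inequality, condition on $\mathbf Q$. We have $x\le u$ if and only if $R(-aQ(au))\le u$. By Lemma 2, the individual laws of $x$ and $\tilde x$ are therefore the same under $\mathbf R_\tau$ and $\mathbf q_\tau$. Under $\mathbf q_\tau$, both are nondecreasing in $t$, so they are comonotone. Only the cross terms

$$-x\,\tilde Q(a\tilde x)-\tilde x\,Q(ax)$$

depend on the coupling. By the rearrangement inequality, the comonotone coupling minimizes their mean.

For the second inequality, condition on $\mathbf R$. Now $y\le u$ if and only if $Q(aR(-au))\le u$, and the cross terms are

$$-R(-ay)\,\tilde y-\tilde R(-a\tilde y)\,y .$$

Each is a product of nondecreasing functions of $y$ and of $\tilde y$, so the comonotone coupling maximizes their mean. This proves (14), and hence (11).

**Step 5: The identity.** Repeat the calculation with every tilded quantity equal to zero. All cross terms vanish, so Steps 3 and 4 give equalities and $F=0$. Hence $\bar{\mathbb E}z\zeta=\bar{\mathbb E}z\eta$, which is (12). The averaging is legitimate because $z\zeta$ is bounded below by the integrable variable $zT^+(0)$. ∎

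*Uniqueness in Theorem 3.* With equal sources, (11) gives $z=\tilde z$. Whenever $\sigma_\tau>0$, shifting the Gaussian variable at the root shows that, for bounded $g$,

$$\mathbb Eg(R_\tau(\theta))=\mathbb E\big[g(z_\tau)\,e^{\theta Z/\sigma_\tau-\theta^2/(2\sigma_\tau^2)}\big]. \tag{15}$$

Since $\sigma>0$, the two row families coincide. By (6), so do the column families.

### 3.3 Proof of Theorem 3 for $\rho>0$

It suffices to prove that every subsequence has a further subsequence along which the claims hold.

**Step 1: Removing a site.** Fix a site $o$ of type $\tau$, with $\mathbf a$ as in Section 2. Let $\mathbf z'(\mathbf Z)$ solve (4) with $o$ deleted, viewed as a function of the Gaussian vector $\mathbf Z$ on the sites of type $\bar\tau$. Put

$$\mathsf S_n(x)=\mathbf a^T\mathbf z'(\mathbf Z+x\mathbf a/\sigma_{\bar\tau}).$$

Then $\zeta_o+\mathsf S_n(z_o)=\sigma_\tau Z_o$. Away from $o$, the full solution equals $\mathbf z'(\mathbf Z+z_o\mathbf a/\sigma_{\bar\tau})$.

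By (5) and exchangeability, the coordinates of $\mathbf z$ and $\mathbf z'=\mathbf z'(\mathbf Z)$ are bounded in $L^2$. The function $\mathsf S_n$ is nondecreasing and $\|\mathbf a\|^2/c_0$-Lipschitz. By (9), it is tight in $C(\mathbb R)$.

Let $P_n$ be the pair of empirical laws of $(z_v,X_v,Z_v)$, one for each type. Let $P_n'(\mathbf Z)$ be its analogue with $o$ deleted. Since $\|\mathbf a\|$ and $z_o$ are tight, the Lipschitz bound shows that $P_n$, $P_n'(\mathbf Z)$ and $P_n'(\mathbf Z+h\mathbf a)$ are at bounded-Lipschitz distance $o_P(1)$, for every fixed $h$.

Some $\ell_2$ mass might escape to infinity, so we keep track of it. Pass to a subsequence along which $z_v'$ converges in law for a site $v$ of type $\bar\tau$. Choose $\ell_n\to\infty$ so slowly that $(z_v')^2\mathbf 1_{|z_v'|\le\ell_n}$ is UI. Fix a truncation level $K_1$ as in (8), and set

$$B=\{v\text{ of type }\bar\tau:|z_v'|>\ell_n\},\qquad Y_n=\sum_{v\in B}a_v^{K_1}z_v'.$$

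Then $\mathbb E|B|=o(N)$, $\mathbb EY_n^2\le C$, and the conditional mean of $Y_n$ given the deleted system tends to zero in $L^1$. Along a further subsequence, for both choices of $\tau$,

$$(P_n,\mathsf S_n,Y_n,X_o,Z_o)\Rightarrow(P,\mathsf S,Y,X,Z).$$

Here $(X,Z)$ is independent of $(P,\mathsf S,Y)$, and $\mathbb E[Y\mid P]=0$, $\mathbb EY^2<\infty$.

By Lemma 1, $(z_o,\zeta_o)$ converges jointly with these to the solution of $\zeta+\mathsf S(z)=\sigma_\tau Z$. By exchangeability, $(z,X,Z)$ has conditional law $P_\tau$ given $P$. Given $P$, let $R_\tau(\theta)$ have the law of the solution with source $\sigma_\tau Z+\theta$. It satisfies (15), with the expectation taken under $P_\tau$. By Lemma 1 and (15), it is almost surely a response family.

**Step 2: The law of $\mathsf S(x)$.** Fix $k$ and $x$, a level $K>K_1$, and a bounded Lipschitz function $\psi$ of $P$. Put $h=x/\sigma_{\bar\tau}$ and

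$$e(a;z,Z)=e^{ikaz+haZ-h^2a^2/2},\qquad\varphi(z,Z)=\mathbb E_a\,e(a_v^K;z,Z).$$

Replace $\mathbf a$ by $\mathbf a^K$, and $P_n$ by $P_n'(\mathbf Z+h\mathbf a^K)$. Undo the shift of $\mathbf Z$ by the Gaussian change of measure, and then integrate over $\mathbf a^K$. This gives

$$\mathbb E\big[\psi(P_n)e^{ik\mathsf S_n(x)}\big]=\mathbb E\Big[\psi(P_n')\prod_v\varphi(z_v',Z_v)\Big]+O\big(\Pi(|a|>K)\big)+o(1). \tag{16}$$

By Jensen's inequality, the second absolute moment of the product is at most $\mathbb Ee^{h^2\|\mathbf a^K\|^2}=(1+O(1/N))^N$. So the product is UI.

Let $\varphi_0$ be $\varphi$ with $h=0$. Expanding $e^{ikaz}$ and $e^{haZ-h^2a^2/2}$ separately, and using (8), we get

$$N|\varphi-1|\le C(z^2+e^{C|Z|}),\qquad N|\varphi-\varphi_0|\le C(1+|z|)e^{C|Z|}.$$

On $B$, the second bound and Cauchy–Schwarz give $\sum_{v\in B}|\varphi-\varphi_0|\to0$ in $L^1$. Also $|\varphi_0|\le1$, and $a_v^K=a_v^{K_1}$ throughout $B$ with probability $1-o(1)$. Hence

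$$\prod_{v\in B}\varphi(z_v',Z_v)=\mathbb E[e^{ikY_n}\mid\text{deleted system}]+o_P(1).$$

Outside $B$, the first bound is UI. So $\max_{v\notin B}|\varphi-1|\to0$ in probability and $\sum_{v\notin B}|\varphi-1|$ is tight. The product outside $B$ therefore equals $\exp\sum_{v\notin B}(\varphi-1)+o_P(1)$. By (8), jointly with the limits of Step 1,

$$\sum_{v\notin B}(\varphi-1)\Rightarrow\int\mathcal L_\tau^Ke(\cdot\,;z,Z)\,dP_{\bar\tau}=\mathcal L_\tau^K\big[a\mapsto\mathbb Ee^{ikaR_{\bar\tau}(ax)}\big].$$

The equality follows from (15), Fubini's theorem and dominated convergence. Let $n\to\infty$ and then $K\to\infty$ in (16). Almost surely, for all rational $k,x$ and hence for all $k,x$,

$$\mathbb E[e^{ik\mathsf S(x)}\mid P]=\mathbb E[e^{ikY}\mid P]\,\exp\mathcal L_\tau\big[a\mapsto\mathbb Ee^{ikaR_{\bar\tau}(ax)}\big].$$

Thus, given $P$, the families $R_\tau$ solve (6) with sources $\sigma_\tau Z-Y_\tau$, where $Y_\tau$ is an independent variable with the conditional law of $Y$.

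**Step 3: No mass escapes.** Given $P$, Lemmas 1 and 2 show that $(z,\zeta,X,Z)$ has the same law as at the root of the tree with these sources. At that root, $z$ is nonincreasing in the independent centered variable $Y_\tau$. Hence $\mathbb E[zY_\tau]\le0$. Applying (12) and averaging over $P$ gives

$$\bar{\mathbb E}D\ge\bar{\mathbb E}\,z(\sigma_\tau Z-T^+(0)).$$

In the finite system, put $D_v=z_v(\zeta_v-T_v^+(0))$. Skew-symmetry gives

$$\sum_vD_v=\sum_vz_v(\sigma_vZ_v-T_v^+(0)).$$

The summands on the right are UI, since $z_v$ is bounded in $L^2$ and the other factor has a fixed square-integrable law. It follows that $\lim\bar{\mathbb E}D_o\le\bar{\mathbb E}D$. Fatou's lemma gives the reverse inequality for each type. So $D_o$ is UI, and therefore so is $z_o^2$.

Since $\|\mathbf z-\mathbf z'\|$, taken away from $o$, is tight, we obtain $N^{-1}\sum_{v\in B}(z_v')^2\to0$ in probability. Hence $Y=0$.

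**Step 4: Conclusion.** Almost surely, $(R_\tau)$ solves (6) with the original sources. This proves existence. By uniqueness and Lemma 1, $P$ is the deterministic pair of laws in Theorem 3. For columns, convexity gives

$$0\le f(X+z)-f(X)-zf'_+(X)\le D. \tag{17}$$

So every term of the cost is UI, and the cost and second moments converge. ∎

### 3.4 Proof of Theorem 3 for $\rho=0$

By (11), the laws of $R_\tau^\rho(0)$ are Cauchy in the quadratic Wasserstein metric as $\rho\downarrow0$. By Lemma 2, the families have the common Lipschitz constant $1/c_0$. Along a sequence $\rho\downarrow0$, they therefore converge in this metric for every $\theta$. The quantities $M_\tau$ and $\beta_\tau$ converge, and so do the jump integrals in (6), by dominated convergence.

If $s>0$, we must also treat $\kappa_\tau$. The variables $S_{\mathrm r}^\rho(1)$ are tight, so

$$\Pr(R_{\mathrm r}^\rho(0)>1)=\Pr(\sigma Z>1+S^\rho_{\mathrm r}(1))$$

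is bounded below. Hence so is $\beta_{\mathrm r}^\rho$. Now $\mathbb ER_\tau^\rho(\theta)$ is a $1/c_0$-Lipschitz function convolved with a Gaussian density. The variance is $\sigma^2$ for rows and $s^2(\beta_{\mathrm r}^\rho)^2$ for columns. The second derivatives are thus uniformly bounded. So the limit is differentiable, and $\kappa^\rho_\tau$ converges to its derivative at zero.

Consequently $S_\tau^\rho(x)\Rightarrow S_\tau(x)$ for every $x$. The random functions in Lemma 2 that realize these laws have tight Lipschitz constants, so they converge along a further subsequence. By Lemma 1, the limit solves (6) for $\rho=0$, and $(z^\rho,\zeta^\rho,X,Z)$ converges in law to the corresponding tuple.

Applying (12) at $\rho$ and at $0$ gives $\bar{\mathbb E}D^\rho\to\bar{\mathbb E}D^0$. Hence $D^\rho$ is UI along the sequence, and the limiting costs converge by (17).

Finally, in the finite problem, $\mathbb E\|\mathbf z^\rho-\mathbf z^0\|^2\le C\rho^2n$. By (5), the two optimal costs differ by at most $C\rho n$ in $L^1$. Letting $n\to\infty$ and then $\rho\downarrow0$ completes the proof. ∎

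### 3.5 Proof of Theorem 1, Part 2

For $0\le\epsilon\le1$, define

$$\Phi^\epsilon(\mathbf v)=\min_{\mathbf w}\ \tfrac12\|\mathbf v-\mathbf A\mathbf w\|^2+\lambda\|\mathbf x_0+\mathbf w\|_1+\tfrac\epsilon2\|\mathbf w\|^2 .$$

This function is convex, and its gradient is the residual $\mathbf u^\epsilon(\mathbf v)$. Comparison with $\mathbf w=0$ shows that every minimizer at $\mathbf v=\boldsymbol\nu$ satisfies

$$\|\mathbf w\|_1\le\frac{\|\boldsymbol\nu\|^2}{2\lambda}+2\|\mathbf x_0\|_1,\qquad\|\mathbf A\mathbf w\|=O_P(\sqrt n). \tag{18}$$

Call a quantity *negligible* if it tends to zero in probability when first $n\to\infty$ and then $\epsilon\downarrow0$.

**Lemma 4.** *Under (a), (b) or (c), the quantity $[\Phi^\epsilon(\boldsymbol\nu)-\Phi^0(\boldsymbol\nu)]/n$ is negligible.*

*Proof under (a) or (b).* Case (a) reduces to (b): multiply each column, and the corresponding entry of $\mathbf x_0$, by a common random sign, independently over columns. This changes neither cost. Clipping $\mathbf x_0$ changes every $\Phi^\epsilon$ by at most $\lambda$ times the $\ell_1$ clipping error. So we may assume that $X$ is symmetric and bounded.

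Fix the matrix $\mathbf A$, write $\Phi=\Phi^\epsilon$ with $\epsilon>0$, and let $\Omega=\{\|\boldsymbol\nu\|^2\le2\sigma^2m\}$. No constant below depends on $\mathbf A$ or $\epsilon$.

**Step 1: One shift.** The function $\mathbf d\mapsto\mathbb E\Phi(\boldsymbol\nu+\mathbf d)$ is convex and even, so it is minimal at zero. The variable

$$V(\mathbf d)=\big(2\Phi(\boldsymbol\nu+\mathbf d)+n\big)^{1/2}$$

is $1$-Lipschitz in $\boldsymbol\nu$, and changes by at most $C/\sqrt n$ when one entry of $\mathbf x_0$ changes. Gaussian concentration and McDiarmid's inequality give $\Pr(|V-\mathbb EV|>t)\le4e^{-ct^2}$. In particular $V$ has bounded variance, so $\mathbb EV(\mathbf d)\ge\mathbb EV(0)-C$. On $\Omega$ we have $V(0)\le C\sqrt n$. For $0<\delta<1$ and large $n$, it follows that, uniformly in $\mathbf d$,

$$\Pr\big(\Omega,\ \Phi(\boldsymbol\nu+\mathbf d)\le\Phi(\boldsymbol\nu)-\delta n\big)\le8e^{-c\delta^2n}. \tag{19}$$

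**Step 2: All sparse shifts.** Let $\Phi_*$ be $\Phi$ with $\mathbf x_0$ replaced by zero. It is deterministic, even, convex and coercive, and $|\Phi-\Phi_*|\le Cn$. For a large constant $C_1$, consider the symmetric convex body $\mathcal K=\{\Phi_*\le C_1n\}$. On $\Omega$, the inequality $\Phi(\boldsymbol\nu+\mathbf d)\le\Phi(\boldsymbol\nu)$ implies $\mathbf d\in2\mathcal K$, because

$$2\Phi_*(\mathbf d/2)\le\Phi_*(\boldsymbol\nu+\mathbf d)+\Phi_*(\boldsymbol\nu).$$

Let $E$ be the span of $k=\lceil\omega n\rceil$ columns. By the volume argument in the norm of $\mathcal K$, the set $2\mathcal K\cap E$ has a $\delta/2$-net of at most $(1+8/\delta)^k$ points. For $\mathbf d\in2\mathcal K\cap E$, choose a net point $\mathbf d'=(1-\delta)\mathbf d+\delta\mathbf e/2$ with $\mathbf e\in\mathcal K$. By convexity, on $\Omega$,

$$\Phi(\boldsymbol\nu+\mathbf d')\le(1-\delta)\Phi(\boldsymbol\nu+\mathbf d)+\tfrac\delta2\big[\Phi(2\boldsymbol\nu)+\Phi(\mathbf e)\big]\le\Phi(\boldsymbol\nu+\mathbf d)+C\delta n.$$

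Choose $\omega=\omega(\delta)\le\delta$ so small that $\binom nk(1+8/\delta)^k\le e^{c\delta^2n/2}$ for large $n$. By (19), with probability tending to one,

$$\Phi(\boldsymbol\nu+\mathbf d)\ge\Phi(\boldsymbol\nu)-C\delta n\quad\text{for every }\mathbf d\text{ in the span of any }k\text{ columns}. \tag{20}$$

**Step 3: Removing the large coordinates.** Let $\mathbf w$ be a minimizer for $\epsilon=0$. Obtain $\mathbf w'$ by setting its $k$ entries of largest modulus to zero. By (18), $\|\mathbf w'\|^2\le\|\mathbf w\|_1^2/k\le Cn/\omega$ on $\Omega$. Take $\mathbf d=\mathbf A(\mathbf w'-\mathbf w)$ in (20), and use $\mathbf w'$ as a test point for $\Phi(\boldsymbol\nu+\mathbf d)$. This gives

$$\Phi^\epsilon(\boldsymbol\nu)-C\delta n\le\Phi^0(\boldsymbol\nu)+Ck+C\epsilon n/\omega .$$

Since $\delta$ is arbitrary and $\omega$ does not depend on $\epsilon$, the claim follows.

*Proof under (c).* It suffices to show that the LASSO error satisfies $\|\mathbf w\|=O_P(\sqrt n)$. We use Mendelson's small-ball inequality, as stated in [20, Proposition 5.1]. Let $\boldsymbol\phi_i$ be the rows of $\sqrt m\mathbf A$, and let $\mathbf h=m^{-1/2}\sum_i\pm\boldsymbol\phi_i$ with independent signs. For any set $E$ and $t,r>0$, with probability at least $1-e^{-r^2/2}$,

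$$\inf_{\mathbf v\in E}\sqrt m\|\mathbf A\mathbf v\|\ge t\sqrt m\inf_{\mathbf v\in E}\Pr(|\boldsymbol\phi_1^T\mathbf v|\ge2t)-2\,\mathbb E\sup_{\mathbf v\in E}\mathbf h^T\mathbf v-tr .$$

Take $E=\{\|\mathbf v\|=1,\ \|\mathbf v\|_1\le\omega\sqrt n\}$. Symmetrization and Khintchine's inequality give $\mathbb E|\boldsymbol\phi_1^T\mathbf v|\ge\mathbb E|\phi_{11}|/\sqrt8$. By the Paley–Zygmund inequality, the probability above is bounded below for a small fixed $t$. For every $R>0$,

$$\mathbb E\sup_{\mathbf v\in E}\mathbf h^T\mathbf v\le\sqrt n\Big(R\omega+\mathbb E[h_1^2\mathbf 1_{|h_1|>R}]^{1/2}\Big).$$

The variable $h_1^2$ is UI, by the central limit theorem and $\mathbb Eh_1^2=1$. Choose $R$ large, then $\omega$ small, and $r=n^{1/4}$. With high probability, $\inf_E\|\mathbf A\mathbf v\|\ge c>0$. Hence

$$\|\mathbf w\|\le\max\big\{\|\mathbf A\mathbf w\|/c,\ \|\mathbf w\|_1/(\omega\sqrt n)\big\},$$

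and (18) finishes the proof. ∎

Lemma 4 and part 1 give the convergence of the LASSO cost. We turn to the empirical law.

**The residual.** The square loss is strongly convex in $\mathbf A\mathbf w$, so

$$\tfrac12\|\mathbf u^\epsilon(\boldsymbol\nu)-\mathbf u^0(\boldsymbol\nu)\|^2\le\Phi^\epsilon(\boldsymbol\nu)-\Phi^0(\boldsymbol\nu). \tag{21}$$

By Lemma 4 and part 1, the empirical law of $\mathbf u^0(\boldsymbol\nu)$ converges in probability, in the quadratic Wasserstein metric, to the law of some variable $U^0$. These facts also hold when the first column $\mathbf a$ is deleted. From now on, $\mathbf u^\epsilon$ refers to that smaller problem.

The product calculation in Step 2 of Section 3.3, with $h=0$ and $B$ empty, gives $\mathbf a^T\mathbf u^0(\boldsymbol\nu)\Rightarrow H_0$, where

$$\mathbb Ee^{ikH_0}=\exp\mathcal L\big[a\mapsto\mathbb Ee^{ikaU^0}\big].$$

We claim that $\Pr(|H_0|=\lambda)=0$. If $U^0=0$ almost surely, then $H_0=0$ and the claim holds. Otherwise, $H_0$ is infinitely divisible with Gaussian variance $s^2\mathbb E(U^0)^2$. Its Lévy measure is the image of $\Pi\otimes\mathrm{Law}(U^0)$ under multiplication, restricted to nonzero values.

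- If $s>0$ or $\Pi$ is infinite, then $H_0$ has a Gaussian part or an infinite Lévy measure. Such a law has no atoms [21, Theorem 27.4].
- In the remaining case, $s=0$ and the Lévy measure is finite and atomless, so $H_0$ has exactly one atom. Since (c) forces $s=1$, either (a) or (b) holds. Then $H_0$ is symmetric, and its atom is at zero.

**The solution.** Fix $x$. Minimize the objective over all coordinates except $w_1$. The resulting convex function of $w_1$ has right derivative at $x$ equal to

$$g^\epsilon=f'_+(x_{01}+x)+\epsilon x-\mathbf a^T\mathbf u^\epsilon(\boldsymbol\nu-x\mathbf a).$$

Let $\mathbf w^\epsilon$ be the regularized minimizer. Let $\mathcal E_x$ be the event that $x$ lies strictly between $w_1^\epsilon$ and $w_1$ for some LASSO minimizer $\mathbf w$. On this event $g^0g^\epsilon\le0$, so

$$|g^0|\le|g^0-g^\epsilon|. \tag{22}$$

First replace $\boldsymbol\nu-x\mathbf a$ by $\boldsymbol\nu$, and let $p_{n,\epsilon}$ be the resulting probability of (22). The right side of (22) is then negligible, by (9), (21) and Lemma 4. The left side is at least $\big||\mathbf a^T\mathbf u^0(\boldsymbol\nu)|-\lambda\big|$, whose limit in law has no mass at zero. So $p_{n,\epsilon}$ is negligible.

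Restoring the shift by the Gaussian change of measure and using Cauchy–Schwarz, we get, for every $R$,

$$\Pr(\mathcal E_x)\le\Pr(\|\mathbf a\|>R)+e^{x^2R^2/(2\sigma^2)}\sqrt{p_{n,\epsilon}} .$$

Hence $\Pr(\mathcal E_x)$ is negligible. Exchangeability of the columns and (18) give

$$\mathbb E\sup_{\mathbf w}\frac1n\sum_j\min\{1,|w_j-w_j^\epsilon|\}\le\int_{-R}^R\Pr(\mathcal E_x)\,dx+\frac CR,$$

where the supremum is over all LASSO minimizers. By the reverse Fatou lemma, and since $R$ is arbitrary, the left side is negligible.

Together with part 1, this shows that the laws of $(X,W)$ are Cauchy in the bounded-Lipschitz metric as $\epsilon\downarrow0$. It also shows that the empirical law of $(x_{0j},w_j)$ converges to their limit. ∎

### 3.6 Proof of Theorem 2

Comparison with $\mathbf x=0$ gives $\gamma\mathbb EU^2+\lambda\mathbb EW^2\le\gamma\sigma^2$. The column map is $T(x)=\lambda x$, so the family $W(\theta)$ has Lipschitz constant $1/\lambda$.

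As $\lambda\to\infty$, (3) therefore gives $G(x)\Rightarrow0$ and $U(\theta)\Rightarrow\theta+\sigma Z$. The bound above and Fatou's lemma give $\mathbb EU^2\to\sigma^2$. The family $U(\theta)$ has Lipschitz constant $1$. By dominated convergence, for every $x$, the variable $H(x/\lambda)$ converges in law to the symmetric law with characteristic function

$$\exp\Big(-s^2t-\int(1-e^{-ta^2})\,\Pi(da)\Big),\qquad t=\frac{\sigma^2k^2}{2}.$$

Since $\Pr(\lambda W\le x)=\Pr(-H(x/\lambda)\le x)$, this is also the limit law of $\lambda W$.

The negative of the derivative of the exponent in $t$ is $s^2+\int a^2e^{-ta^2}\Pi(da)$. By uniqueness of Laplace transforms, it determines $s^2$ and the image of $\Pi$ under $a\mapsto|a|$. For a symmetric ensemble, $b=0$ and $\Pi$ is symmetric, so these data determine $L$. The converse implication is part 1 of Theorem 1. ∎
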